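# Choosing Labels for Boolean Halfspaces Deterministically in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label efficient predictors usually toss a coin to decide which labels to request. We ask how much computation it takes to do without the coin. Our main result concerns halfspaces over $\{0,1\}^d$ with arbitrary weights. From any $T$ instances, a deterministic algorithm selects at most $S=2^{\tilde O((d\log(1/\epsilon))^{2/3})}$ that meet every halfspace containing $\epsilon T$ of them, in time $S\cdot\mathrm{poly}(T)$. When requests may be deferred, this gives a deterministic learner that uses $S$ labels and makes at most $\epsilon T$ mistakes. The same construction PAC learns intersections of $k$ such halfspaces, under any distribution, in time $2^{\tilde O((d\log k)^{2/3})}$.

We also study immediate requests, for a learner that reaches $N$ experts, one of them perfect, only through approximate counts of the version space. For $\epsilon\le 1/10$ and label budgets $L$ between $\mathrm{poly}(\log(NT)/\epsilon)$ and $T/2$, a deterministic learner needs $(1/\epsilon)^{\Theta(\log N/\log L)}$ counts, up to a factor polynomial in $T$.

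## 1 INTRODUCTION

A coin costs next to nothing, but how much work does it do for a learner that has to pay for its labels? In the label efficient model of Helmbold and Panizza [HP97], the learner predicts the labels of $T$ instances and sees only those labels that it requests. One of $N$ experts is known to be perfect. A learner that requests each label with probability $L/T$ expects to make at most $(T/L)\lg N$ mistakes. The same device makes any efficient mistake-bounded algorithm label efficient.

Helmbold and Panizza found that the best learner needs almost no randomness in its predictions. They regarded randomness in the requests as indispensable, and asked how far this division of roles extends. Later algorithms also request labels at random [CLS05, CHE23].

With unlimited computation the coin can be removed. Chase and Mehalel [CM24] showed how in the closely related apple tasting model [HLL00a]. Their method keeps a weight for every expert. For halfspaces in $d$ dimensions this takes exponential time, whereas the randomized learner runs in polynomial time.

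The difficulty remains when all the instances are visible. The learner must then choose an *$\epsilon$-net*: a set of instances meeting every halfspace that contains an $\epsilon$ fraction of them. A small random sample is an $\epsilon$-net [HW87], but the deterministic constructions that we know of, such as [CM96], take time exponential in $d$.

Our main result breaks this exponential barrier for Boolean instances, with no restriction on weights or margins. We construct an $\epsilon$-net deterministically in time $2^{\tilde O((d\log(1/\epsilon))^{2/3})}\mathrm{poly}(T)$. The net has subexponential size, so it is larger than a random one. It yields a deterministic label efficient learner, provided that labels may be requested after their trials have passed.

The construction also applies to an old problem in which labels are free. It PAC learns intersections of $k$ arbitrary halfspaces over $\{0,1\}^d$ in time $2^{\tilde O((d\log k)^{2/3})}$. To our knowledge, this is the first $2^{o(d)}$ bound for polynomially many halfspaces with arbitrary weights. The closest earlier results are the following.

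- Alman, Patel and Servedio [APS26] learn any function of $k$ halfspaces over $\mathbb R^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$. This is faster than our bound for constant $k$, but exceeds $2^d$ when $k\ge\log d$.
- Patel and Vempala [PV26] PAC learn intersections with margin $\rho$ in time $\exp(O(\sqrt{d\log(1/\rho)\log k}))$, apart from polynomial factors. Boolean halfspaces can have margin $2^{-\Theta(d\log d)}$, and then this bound also exceeds $2^d$.
- A polynomial time algorithm would solve lattice problems that are believed to be hard [KS09].

For the original protocol, where requests cannot be deferred, we determine what a label is worth in computation. We give the learner the operation on which the Halving algorithm rests, approximate counting of the version space, and prove upper and lower bounds whose exponents match up to constants. Related oracle questions for regret are studied in [HK16, AHR26]. As a consequence, for bounded integer weights we obtain a mistake bound counterpart of the result of [PV26].

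Several ingredients come from earlier work. Trading one kind of mistake for the other is due to Helmbold, Littlestone and Long [HLL00a, HLL00b]. Simulating a learner on guessed mistakes appears in [BPS09, ABD+21], and the link between one-sided guarantees and unions appears in [KKM12]. Like [APS26], our main algorithm looks for a small region on which a halfspace is nearly constant. Its rescaling is in the spirit of Forster [For02], its determinant argument follows work on outlier removal [BFKV98, DV04], and its density increments resemble those used for low rank matrices [Lov16]. The new step is a rescaling whose total cost is bounded over the whole search and which leaves no direction concentrated on very few instances.

Section 2 describes the model. Section 3 treats immediate requests, and Section 4 proves the main result.

## 2 NOTATION AND MODEL

An expert is a function from instances to $\{0,1\}$. The learner is given $T$, and the adversary chooses a target expert from a pool. On each of at most $T$ trials:

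1. the learner receives an instance $x_t$;
2. it either requests the target's label for $x_t$ or predicts that label.

As in [HP97], a *mistake* is a wrong prediction on a trial without a request. With *deferred* requests the learner may also ask for the labels of past instances. Doing so does not cancel past mistakes. Requests are immediate unless we say otherwise.

A *threshold function* is given by $h(x)=1$ if and only if $w\cdot x>0$, where $w\in\mathbb R^d$ and $x\in\{0,1\}^d$. A nonzero threshold is represented by a constant feature, counted among the $d\ge 2$ features. With this convention the class is closed under negation.

It is convenient to separate the choice of instances from the labels. An *$(L,M)$-selector* reads at most $T$ instances and decides deterministically, as each arrives, whether to mark it. It marks at most $L$ instances. Any expert that is 0 on all the marked instances must be 1 on at most $M$ of the instances read.

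**Lemma 1** *(a) Given $(L,M)$-selectors for a pool and for its negation, there is a deterministic learner with at most $2L$ requests and $2M$ mistakes.*

*(b) Given an $(L,M)$-selector with $L+kM<T$, the OR of any $k$ experts can be learned in the standard on-line model, where every label is revealed, with fewer than $T$ mistakes.*

*In both cases a trial costs a constant number of selector steps.*

**Proof.** We can test whether a selector would mark an instance without passing the instance to it.

For (a), call the selectors $\Sigma_0$ and $\Sigma_1$. If some $\Sigma_b$ would not mark $x_t$, predict $b$ and pass $x_t$ to that selector. Otherwise request the label $y$ and pass $x_t$ to $\Sigma_y$. Every instance marked by $\Sigma_b$ has label $b$. So at most $M$ instances passed to it have the other label, and every request uses up a mark.

For (b), predict 1 exactly when the selector would mark the instance, and pass the instance only after a mistake. All $k$ experts are 0 on the marked instances. Every unmarked instance that was passed satisfies one of them. So the number of mistakes cannot reach $T$. □

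## 3 TRADING LABELS FOR COMPUTATION

In this section the learner reaches the $N$ experts, which need not be distinct, only through a *counting oracle*. Given a list $S$ of labeled instances, the oracle returns an estimate $\hat c(S)$ within a factor of two of the number $c(S)$ of consistent experts.

A *rule* $A(S,x)$ predicts the label of $x$ from the list $S$. Call $S$ a *mistake list* if $A$ mispredicts each entry from the entries before it. We say that $A$ is an *$(m,F)$-rule* if every mistake list consistent with an expert has at most $m$ ones and $F$ zeros.

**Lemma 2** *For every $K\ge2$ there is a $(\lfloor \ln N/\ln K\rfloor,\,16K\ln N)$-rule that uses two oracle calls per prediction.*

**Proof.** Predict 1 when $4K\,\hat c(S,(x,1))\ge\hat c(S)$. A mistake on a one multiplies $c(S)$ by less than $1/K$. A mistake on a zero multiplies it by at most $1-1/(16K)$. The count starts at $N$ and stays at least 1. □

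Thus two calls per trial suffice for a randomized learner. A deterministic selector could try every placement of the $m$ ones, but there are about $T^m$ placements. The next theorem replaces $T$ by $\mathrm{poly}(1/\epsilon)$ in this expression.

**Theorem 3** *Let $1/\epsilon\ge 2$ be an integer. Any $(m,F)$-rule yields an $(L,2\epsilon T)$-selector with*

$$L=O\Big(\frac{m+1}{\epsilon^2}\Big(F+\ln T+(m+1)\ln\frac1\epsilon\Big)\Big).$$

*On each trial the selector evaluates the rule at most $E=T\epsilon^{-O(m+1)}$ times, on lists of length at most $T$, and uses $\mathrm{poly}(E)$ additional time.*

The proof is in Appendix A. The resulting tradeoff is optimal up to constants in the exponent and a factor polynomial in $T$.

**Theorem 4** *Let $N\ge16$ and $\epsilon\le1/10$. Consider deterministic learners that, for every pool and every valid oracle, request at most $L$ labels and make at most $\epsilon T$ mistakes.*

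*(a) If $L\ge C(\ln(NT)/\epsilon)^4$, where $C$ is an absolute constant, there is such a learner making $T^2\epsilon^{-O(1+\ln N/\ln L)}$ oracle calls. Its running time is polynomial in this bound.*

*(b) If $1/\epsilon\le L\le T/2$, every such learner can be forced to make at least*

$$\big(1/(9\epsilon)\big)^{\ln N/(3\ln(2L+1))}$$

*calls. This holds even if requests may be deferred and the counts have relative error at most $N^{-1/2}$.*

**Proof.** For (a), use Lemma 2 with $K=\sqrt L$ for the pool and its negation. Apply Theorem 3 with $1/\lceil4/\epsilon\rceil$ in place of $\epsilon$, and then Lemma 1(a). The number of requests is $O(\sqrt L\,\ln^2(NT)/\epsilon^2)$, which is at most $L$ when $C$ is large.

For (b), present each of $2L$ instances $\lfloor T/(2L)\rfloor\ge T/(4L)$ times. Fill the remaining trials with an instance on which all experts are 0. Let $m$ be the largest integer with $(2L+1)^m\le N^{1/3}$. The first $N-1$ experts are indicators of sets of at most $m$ of the $2L$ instances, and each such set occurs at least $\sqrt N$ times. The oracle counts only these experts.

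Let the last expert be identically 0 and use it as the target. Suppose that the learner makes fewer than $(9\epsilon)^{-(m+1)}$ calls. At least $L$ of the $2L$ instances are never requested. Among them choose a random set $P$ of size $\lfloor8\epsilon L\rfloor+1\le9\epsilon L$. Any fixed $m+1$ instances lie in $P$ with probability at most $(9\epsilon)^{m+1}$. So we can fix $P$ whose indicator is inconsistent with every submitted list that has more than $m$ distinct positive instances.

Now make that indicator the last expert and the target. An oracle answer of zero remains exact. Every other answer is at least $\sqrt N$ and is wrong by at most one. The learner therefore behaves as before, and predicts 1 on at most $\epsilon T$ trials. But $P$ occupies more than $2\epsilon T$ trials, so the learner makes too many mistakes. □

Suppose $\epsilon\ge1/N$ and $T=L/\epsilon$. Then the least possible sum of the label budget $L\ge 1/\epsilon$ and the number of oracle calls is $\exp(\Theta(\sqrt{\ln N\ln(1/\epsilon)}))$.

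For bounded weights, volumes can replace counts. Estimating volumes uses coins, but these can be fixed once and shown to the adversary.

**Corollary 5** *Consider threshold functions on $\{0,1\}^d$ with integer weights of magnitude at most $W$. Let $2^{-d}\le\epsilon\le1/2$ and $2\le k\le2^d$. For all but a $2^{-d}$ fraction of the choices of a fixed public random string, the following hold against every adversary.*

*(a) For some $T=\exp(O(\sqrt{d\ln(dW)\ln(1/\epsilon)}))$, a learner running in time $\mathrm{poly}(T)$ makes at most $\epsilon T$ immediate requests and $\epsilon T$ mistakes.*

*(b) Intersections of $k$ such functions are learnable in the standard on-line model, with mistake bound and time per trial $\exp(O(\sqrt{d\ln(dW)\ln k}))$.*

**Proof.** Let $c(S)$ be the volume of the pairs $(v,\theta)\in[-2W,2W]^{d+1}$ for which the test $v\cdot x>\theta$ is consistent with $S$. If $w$ is consistent, this set contains the open cube of side $1/(d+1)$ centered at $(w,1/2)$. So Lemma 2 holds with $N=(4W(d+1))^{d+1}$.

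The volume of a rational polytope can be estimated within a factor of two in randomized polynomial time [DFK91]. There are $2^{O(dT)}$ possible lists. Taking medians of $O(dT)$ runs, one random string serves all of them with probability at least $1-2^{-d}$.

Put $\ln K=\sqrt{d\ln(dW)\ln(1/\epsilon)}$ and apply Theorem 3 with parameter $1/\lceil 4/\epsilon\rceil$. It gives $L=K^{O(1)}\ln T$ and $E=TK^{O(1)}$. Take $T$ to be a large constant power of $K$ and apply Lemma 1(a). For (b), use $\epsilon=1/(4k)$ and apply Lemma 1(b) to the negated pool. □

## 4 THRESHOLD FUNCTIONS WITH ARBITRARY WEIGHTS

A threshold function may need $W=2^{\Theta(d\log d)}$, and then Corollary 5 gives nothing. This section uses the bounded precision of the instances in place of a bound on the weights.

Fix a list $x_1,\dots,x_T\in\{0,1\}^d$. A *filter* is a function $\omega:\{0,1\}^d\to[0,1]$, and its *mass* is $\sum_t\omega(x_t)$. We write $\mathbf E$ for the average over the list with weights $\omega(x_t)$. Throughout, $2^{-d}\le\epsilon\le1/2$ and

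$$R=(d\ln(1/\epsilon))^{2/3}\ln^3 d .$$

**Theorem 6** *A deterministic algorithm running in time $e^{O(R)}\mathrm{poly}(T)$ outputs $e^{O(R)}$ filters with the following property. For every $w\in\mathbb R^d$ such that $w\cdot x_t>0$ for at least $\epsilon T$ values of $t$, one of the filters satisfies:*

1. *its mass is at least $e^{-O(R)}T$;*
2. *at least $3/4$ of its mass is on instances with $w\cdot x_t>0$;*
3. *$\mathbf E[w\cdot x]>0$.*

*Each filter has a description of $\mathrm{poly}(d)$ bits, from which it can be evaluated in time $\mathrm{poly}(d)$.*

The idea is to raise the share of positive instances in small steps. If the instances have length at most one and average absolute margin $\gamma$, then one of polynomially many reweightings raises this share by a factor $1+\Omega(\gamma)$. Making the instances isotropic ensures only $\gamma\approx1/d$, which leads to an exponential search. We obtain $\gamma\approx d^{-2/3}$ by stretching any direction in which few instances are large, while setting those instances aside. Since the instances are integer vectors, only $O(d\log d)$ stretches can ever occur.

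### 4.1 STATES AND MOVES

We use the parameters

$$\ell=\lceil\ln(1/\epsilon)\rceil,\qquad J=\lceil14d\ln d\rceil,\qquad H=\lceil c(d\ell)^{2/3}\ln d\rceil,\qquad p=\lceil110H\ln d\rceil,$$

$$\lambda=H/J,\qquad \xi=\ell/H,\qquad \gamma=\lambda/(4\sqrt p).$$

Since $\gamma/\xi=H^2/(4\ell J\sqrt p)=\Omega(c^{3/2})$, we can fix the absolute constant $c$ so that $\gamma\ge32\xi$.

If $d$ is bounded by a constant or $\lambda>1/10$, then $d=O(R)$, and the indicators of the $2^d$ points prove Theorem 6. We therefore assume that $\lambda\le1/10$ and that $d$ is large. In particular, $J,p\le d^2$ and $\xi\le1/32$.

A *state* consists of a filter $\omega$ of positive mass and a list of linear forms $u_1,\dots,u_n$. Put

$$y(x)=(u_1(x),\dots,u_n(x)),\qquad Q(x)=|y(x)|^2 .$$

Let $V$ be the span of the listed instances on which $\omega$ is positive. The norm of a linear form $u$ is

$$\|u\|=\max\{u(x):x\in V,\ Q(x)\le1\}.$$

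In the initial state $\omega\equiv1$, and the forms are the $d$ coordinates divided by $d$. Every state will satisfy, for all $x\in\{0,1\}^d$ with $\omega(x)>0$,

$$Q(x)\le1\qquad\text{and}\qquad\omega(x)\le e^{-p(Q(x)-1/2)}. \tag{1}$$

At each state we run the following search, which is analyzed in Appendix B.

**Lemma 7** *At any state reached by the algorithm, a deterministic procedure running in time $d^{O(p)}\mathrm{poly}(T)$ does one of the following.*

*(a) It returns a form $u$, with coefficients of $\mathrm{poly}(d)$ bits, such that $1/2\le\|u\|\le1$ and $\mathbf E\min\{1,p\,u(x)^2\}\le\lambda$.*

*(b) It correctly reports that $\mathbf E|u(x)|\ge\gamma\|u\|$ for every form $u$.*

In case (a), define $f(x)=\max\{0,1-p\,u(x)^2\}$ if $Q(x)+u(x)^2\le1$, and $f(x)=0$ otherwise. Two moves are available.

- **Stretch:** replace $\omega$ by $\omega f$ and append $u$ to the list of forms.
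- **Reject:** replace $\omega$ by $\omega(1-f)$.

In case (b), take a standard four-wise independent sample space $\Gamma$ for $\{-1,1\}^n$, of size $\mathrm{poly}(n)$ and closed under negation. For $g\in\Gamma$ let

$$q_g(x)=(1+g\cdot y(x))^2+1-|y(x)|^2 .$$

When $Q(x)\le1$ we have $0\le q_g(x)\le5n$. One move is available for each $g$.

- **Tilt:** replace $\omega$ by $\omega q_g/(5n)$.

Moves that leave zero mass are discarded. Every move preserves (1), because $1-p\,u^2\le e^{-pu^2}$ and no move increases $\omega$.

**The algorithm** outputs the filters of all states reachable with at most $J$ stretches and at most $12H$ other moves.

Such a path has length at most $3J$. It is determined by its length and by the positions and identities of its moves other than stretches. So there are $d^{O(H)}$ paths, and the running time is $d^{O(p)}\mathrm{poly}(T)=e^{O(R)}\mathrm{poly}(T)$. A filter is described by the moves and forms on its path, which take $\mathrm{poly}(d)$ bits.

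### 4.2 TWO PROPERTIES OF THE MOVES

The first lemma bounds all the stretches on a path together, however they are interleaved with other moves.

**Lemma 8** *No sequence of moves contains more than $J$ stretches.*

**Proof.** Let $G(V)$ be the Gram determinant, with respect to $Q$, of a basis of the lattice $\mathbb Z^d\cap V$. We follow the quantity $\Phi=2^{-\dim V}G(V)$.

Initially $Q(x)=|x|^2/d^2$. The Euclidean Gram determinant is a positive integer, so $\Phi\ge(2d^2)^{-d}$. In every state the lattice contains $\dim V$ independent instances with $Q\le1$. They generate a sublattice, so Hadamard's inequality gives $\Phi\le G(V)\le1$.

We split a move into the change of $Q$ followed by the change of $V$. Appending $u$ multiplies $G(V)$ by $1+\|u\|^2\ge5/4$, and at most doubles $Q$ on $V$.

Next let $V$ shrink to $V'$. Then $G(V)$ equals $G(V')$ times the Gram determinant of the $Q$-orthogonal projection of $\mathbb Z^d\cap V$ onto the complement of $V'$ in $V$. The instances that had positive weight before the move project to a spanning subset of this lattice, with $Q\le2$. Hence $G(V)\le2^{\dim V-\dim V'}G(V')$, and shrinking $V$ does not decrease $\Phi$.

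After $j$ stretches we therefore have $(5/4)^j\le(2d^2)^d$, which gives $j\le J$. □

Now fix $w$ as in Theorem 6, and call $x_t$ *positive* if $w\cdot x_t>0$. The *positive mass* of a filter is its mass on these instances, and its *density* is their share of the whole mass. We write $\mathbf E_+$ for the weighted average over the positive instances.

**Lemma 9** *Suppose that case (b) of Lemma 7 occurs at a state with nonzero density that fails condition 2 or condition 3 of Theorem 6. Then some $g\in\Gamma$ satisfies*

$$\mathbf E_+q_g\ge(1+\xi)\,\mathbf E q_g+2\xi .$$

**Proof.** Scale the form $z=w\cdot x$ to have norm one. Let $z^+$ and $z^-$ be its positive and negative parts, and let $\rho$ be the density. Then

$$\mathbf E_+z-\mathbf Ez=(1/\rho-1)\,\mathbf Ez^++\mathbf Ez^- .$$

This is at least $\mathbf E|z|/3$ if $\rho<3/4$, and at least $\mathbf E|z|/2$ if $\mathbf Ez\le0$. In either case it is at least $\gamma/4\ge8\xi$. By the definition of the norm, the vector $\Delta=\mathbf E_+y-\mathbf Ey$ has $|\Delta|\ge8\xi$.

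Put $D(g)=\mathbf E_+q_g-\mathbf Eq_g$. For each $x$ the average of $q_g(x)$ over $\Gamma$ is 2, so $D$ has average zero. Moreover,

$$D(g)-D(-g)=4\,g\cdot\Delta .$$

We now use the fourth moment method [Ber97]. The variable $g\cdot\Delta$ has second moment $|\Delta|^2$ and fourth moment at most $3|\Delta|^4$. By Hölder's inequality, the average of $|g\cdot\Delta|$ is at least $|\Delta|/\sqrt3$. So the average of $|D|$ is at least $2|\Delta|/\sqrt3$, and the average of $\max\{D,0\}$ is at least $|\Delta|/\sqrt3\ge4\xi$.

The average of $\xi\,\mathbf Eq_g$ is $2\xi$. Hence $D(g)\ge\xi\,\mathbf Eq_g+2\xi$ for some $g$. □

### 4.3 PROOF OF THEOREM 6

We use $w$ to choose a path from the initial state, stopping as soon as conditions 2 and 3 hold. We show inductively that the positive mass stays at least $d^{-53H}T$. Note that multiplying the filter by a function $\phi$ multiplies the positive mass by $\mathbf E_+\phi$ and the density by $\mathbf E_+\phi/\mathbf E\phi$.

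In case (b) of Lemma 7, take the tilt given by Lemma 9. The density grows by a factor of at least $1+\xi$. Since $n\le2J$ and $\xi\ge10/J$, the positive mass is multiplied by at least $2\xi/(5n)\ge d^{-4}$.

In case (a), put $r=1-f$. By (1), an instance with $Q(x)+u(x)^2>1$ has

$$\omega(x)\max\{0,1-p\,u(x)^2\}\le e^{-p/2}\le d^{-55H}.$$

The inductive bound on the mass therefore gives

$$\mathbf Er\le\lambda+d^{-2H}\le2\lambda . \tag{2}$$

If $\mathbf E_+r\ge(1+\xi)\mathbf Er+\xi\lambda$, we reject. Again the density grows by a factor of at least $1+\xi$, and the positive mass is multiplied by at least $\xi\lambda=\ell/J\ge d^{-4}$.

Otherwise we stretch. By (2), $\mathbf E_+r\le\mathbf Er+3\xi\lambda\le3\lambda$. So the positive mass is multiplied by at least $1-3\lambda\ge e^{-4\lambda}$, and the density is multiplied by

$$\frac{1-\mathbf E_+r}{1-\mathbf Er}\ge1-\frac{3\xi\lambda}{1-2\lambda}\ge e^{-5\xi\lambda}.$$

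By Lemma 8, all the stretches together multiply the density by at least $e^{-5\xi\lambda J}=e^{-5\ell}$. The initial density is at least $e^{-\ell}$. After $i$ other moves the density is thus at least $e^{-6\ell+i\xi/2}$. It cannot exceed one, so $i\le12H$. The positive mass is then at least

$$e^{-\ell}\,e^{-4\lambda J}\,d^{-48H}\,T\ge d^{-53H}T,$$

which completes the induction.

The path has at most $J$ stretches and $12H$ other moves. So it stops, and the algorithm visits its last state. That state satisfies all three conditions. □

### 4.4 A DETERMINISTIC PREDICTION STRATEGY

**Corollary 10** *Given $T$ points of $\{0,1\}^d$, an $\epsilon$-net of size $e^{O(R)}$ for threshold functions can be found deterministically in time $e^{O(R)}\mathrm{poly}(T)$.*

**Proof.** For each filter of positive mass, use linear programming to write $\mathbf Ex$ as a convex combination of at most $d+1$ listed points. Select these points. Whenever condition 3 holds, one of them satisfies $w\cdot x>0$. □

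**Corollary 11** *With deferred requests, a deterministic learner predicts any threshold function on $\{0,1\}^d$ with $e^{O(R)}$ labels and at most $\epsilon T$ mistakes, in time $e^{O(R)}\mathrm{poly}(T)$.*

**Proof.** We obtain $2\epsilon T$ mistakes, and the claim follows by halving $\epsilon$. (If this takes $\epsilon$ below $2^{-d}$, simply request each distinct instance once.) There is a deterministic polynomial time algorithm that learns threshold functions in the standard on-line model with $B=\mathrm{poly}(d)$ mistakes [MT94]. If $T<B/\epsilon$, request every label. Otherwise divide the trials into $O(B/\epsilon)$ blocks of length at most $\epsilon T/B$ and proceed as follows.

- During a block, predict with the algorithm's current hypothesis.
- After the block, compute an $\epsilon$-net of the instances predicted 0 and an $\epsilon$-net of those predicted 1. Request the labels of both.
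- If these labels reveal a mistake, give one such example to the algorithm.

Suppose that more than an $\epsilon$ fraction of a block is mispredicted. Then the same holds in one of its two parts. The mistakes in that part are the instances satisfying the target or its negation, so the net contains one of them. There are at most $B$ such blocks, and they contribute at most $\epsilon T$ mistakes. The other blocks contribute at most $\epsilon T$ more. □

### 4.5 INTERSECTIONS OF HALFSPACES

The filters are computed without labels. So one list of filters serves all the faces of a polytope, even though the labels do not say which face excludes an example.

**Corollary 12** *For $k\ge2$, intersections of $k$ arbitrary threshold functions on $\{0,1\}^d$ are PAC learnable under every distribution, with error $\alpha$ and confidence $1-\delta$, in time*

$$\exp\big(O((d\ln k)^{2/3}\ln^3d)\big)\,\mathrm{poly}(1/\alpha,1/\delta).$$

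*The hypothesis need not be an intersection of threshold functions.*

**Proof.** We may assume $4k\le2^d$, since otherwise the time suffices to learn a truth table. Put $\epsilon=1/(4k)$, and let $\beta=e^{-O(R)}$ be the fraction in condition 1. Let $\phi$ be $+1$ outside the intersection and $-1$ inside. Draw $T=\mathrm{poly}(d,\ln(1/\delta))/\beta^2$ examples and apply Theorem 6 to their instances.

If fewer than $T/4$ examples have $\phi=+1$, the constant $-1$ has empirical correlation at least $1/2$ with $\phi$. Otherwise one of the $k$ functions is violated by at least $\epsilon T$ examples. Conditions 1 and 2 for its negation give a filter with $\sum_t\omega(x_t)\phi(x_t)\ge\beta T/2$.

Since $\omega=\int_0^1\mathbf 1[\omega\ge s]\,ds$, some set $Z=\{x:\omega(x)\ge\omega(x_i)\}$ has $\sum_{t:\,x_t\in Z}\phi(x_t)\ge\beta T/2$. The indicator of $Z$ is the average of the constant $+1$ and the $\pm1$ indicator of $Z$. So one of these two has empirical correlation at least $\beta/2$.

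Return the best of the constants and the $\pm1$ indicators of such level sets. They belong to a fixed family of $2^{\mathrm{poly}(d)}$ functions. By Hoeffding's inequality and a union bound, the returned function has true correlation at least $\beta/4$ with probability $1-\delta$. This holds under every distribution. Boosting [Sch90] converts such a weak learner into a PAC learner with overhead polynomial in $1/\beta$, $1/\alpha$ and $1/\delta$. □

## 5 CONCLUSIONS

We have shown that the coin of a label efficient learner can be replaced by far less computation than an enumeration of the experts. With approximate counts of the version space, the exchange rate between labels and computation is determined up to constants in the exponent. For arbitrary Boolean halfspaces with deferred requests, subexponential time suffices without an oracle or an unproved assumption. The same construction PAC learns intersections of up to $2^{d^{0.49}}$ Boolean halfspaces in time $2^{o(d)}$.

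Several questions remain. We have not obtained arbitrary weights and immediate requests together. Doing so with a selector would, by Lemma 1, give a mistake bound version of Corollary 12. Lemma 8 depends on the instances being small integer vectors, so our argument does not cover general real instances. Finally, we do not know whether the exponent $2/3$ can be reduced to $1/2$.

# APPENDICES

## A Proof of Theorem 3

We use two facts about expanders [HLW06]. For every perfect square $n$ there is an explicit 8-regular multigraph on $n$ vertices whose nontrivial eigenvalues have magnitude at most $5\sqrt2$. Also, if a $D$-regular multigraph has nontrivial eigenvalues of magnitude at most $\mu D$, then the number of edges from a set $U$ to a set $Z$ is at least

$$D\big(|U||Z|/n-\mu\sqrt{|U||Z|}\big). \tag{3}$$

Taking powers gives, for each $j\ge1$, a graph $G_j$ with $\mu\le\epsilon/(6j)$ and degree $D_j=(j/\epsilon)^{O(1)}$ independent of $n$. Put

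$$D=\sum_{j\ge1}2^{1-j}D_j=\epsilon^{-O(1)},\qquad E=T(14D/\epsilon)^{m+1},\qquad\Lambda=\lceil F+\ln E\rceil .$$

If $T<256(m+1)\Lambda/\epsilon^2$, mark every instance. Otherwise let $n$ be the largest perfect square not exceeding $\epsilon T/(m+1)$. Then $n\ge64\Lambda/\epsilon$. Divide the trials into $B=\lceil T/n\rceil\le5(m+1)/\epsilon$ blocks of length $n$, the last possibly shorter. Identify both the positions in a block and the vertices of $G_j$ with $\mathbb Z_n$.

The selector maintains *copies* of the rule. A copy has a mistake list and a pointer in $\mathbb Z_n$. Its *generation* is the number of ones in its list. Initially there is one copy with an empty list for each pointer.

For the analysis, fix an expert $h$ that is 0 on all marked instances. Call a copy *true* if its list is consistent with $h$.

**Marking.** Put $\theta=\epsilon/64$ and $\eta=\Lambda/(\theta n)\le1$. At the start of a block every copy has weight one. On each trial, every copy votes by applying the rule to its list.

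If at least a $\theta$ fraction of the weight votes 1, mark the instance $x$. Each copy that voted 1 then appends $(x,0)$ to its list and halves its weight. Otherwise, multiply the weights of the copies that voted 1 by $1+\eta$. True copies remain true.

We show below that there are at most $E$ copies. After $a$ marks in the block, the total weight is therefore at most $E\exp(\eta\theta n-\theta a/2)$. A true copy that has voted 1 on $b$ unmarked trials of the block has weight at least $2^{-F}e^{\eta b/2}$. Hence

$$\theta a+\eta b\le4\Lambda. \tag{4}$$

The initial copies are true. So if $a$ ever exceeds $4\Lambda/\theta$, no expert is 0 on all the marks, and the selector stops marking for good. It marks at most $B(4\Lambda/\theta+1)$ instances, as claimed.

Call a copy *quiet* in a block if it votes 1 at most $\epsilon n/8$ times. By (4), a true copy votes 1 at most $4\theta n+F\le5\theta n$ times, so it is quiet.

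**Creating copies.** After a complete block, treat each generation $g\le m$ separately, in rounds $j=1,2,\dots$. Given a shift $s\in\mathbb Z_n$, the *designated positions* of a copy are the $D_j$ neighbors of its pointer in $G_j$, each shifted by $s$. The shift *serves* the copy if it voted 1 on at most $\epsilon D_j/4$ of them, counted with multiplicity.

By Markov's inequality, each quiet copy is served by at least half of the shifts. Choose a shift that serves at least half of the quiet copies not yet served. Each of these copies creates a child for every designated position $v$ at which it voted 0. The child has pointer $v$. Its list is the list that the parent held when it voted at $v$, followed by the instance at $v$ with label 1. This is again a mistake list. Parents are retained, and the rounds continue until all quiet copies that voted in the block are served.

Round $j$ involves at most a $2^{1-j}$ fraction of the generation. So a generation creates at most $D$ times its own size in children. By induction, generation $g$ has at most $n\binom bgD^g$ copies after $b$ blocks. The total is at most $n(eBD/(m+1))^{m+1}\le E$. The bounds on evaluations and time follow.

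**Correctness.** Call a complete block *heavy* if $h$ is 1 on at least $\epsilon n$ of its instances. We claim that after $g\le m+1$ heavy blocks, the true copies of generation $g$ have at least $\epsilon n/2$ distinct pointers. This holds for $g=0$.

Assume it for some $g\le m$, and consider the next heavy block. Choose one true copy of generation $g$ for each of these pointers. All are quiet. Since $\sum_j1/(2j^2)<1$, some round $j$ serves a set of them whose pointers $U$ satisfy $|U|\ge\epsilon n/(4j^2)$.

Let $Z$ be the set of positions at which $h$ is 1 but none of these copies creates a child. Suppose that $|Z|>\epsilon n/2$. Then $\mu n/\sqrt{|U||Z|}\le\sqrt8/6<1/2$. Applying (3) to $U$ and the translate $Z-s$, more than $\epsilon D_j|U|/4$ designated positions lie in $Z$. The corresponding votes were all 1, which contradicts the fact that these copies were served. So $|Z|\le\epsilon n/2$. Children at the other positions where $h$ is 1 are true, and the claim follows.

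An $(m,F)$-rule has no true copy of generation $m+1$. There are thus at most $m$ heavy blocks, and $h$ is 1 on at most $\epsilon T+(m+1)n\le2\epsilon T$ instances. □

## B Proof of Lemma 7

Give $V$ the inner product defined by $Q$, and use it to identify linear forms with vectors. Let $\Sigma$ be the second moment operator, so that $\Sigma u=\mathbf E[u(x)\,x]$. All computations can be done exactly in a rational basis of $V$, comparing norms through their squares.

We first look for a nonzero form whose normalization $u$ satisfies

$$\mathbf E\min\{1,p\,u(x)^2\}\le\lambda/2. \tag{5}$$

If $\Sigma-\frac{\lambda}{2p}I$ is not positive definite, Gaussian elimination finds a direction with $\mathbf Eu(x)^2\le\lambda/(2p)$, and (5) holds. So assume that $\|\Sigma^{-1}\|\le2p/\lambda$.

Consider the distributions on the instances of positive weight whose second moment operator is $\Sigma$. They form a rational polytope, and each vertex is supported on at most $d^2+1$ instances. A point of a rational polytope of dimension less than $T$ can be written in polynomial time as a convex combination of at most $T$ vertices [GLS88]. Do this for the distribution defined by $\omega$.

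For each resulting vertex $\nu$, enumerate the nonzero vectors

$$g=\pm\Sigma^{-1}x^{(1)}\pm\dots\pm\Sigma^{-1}x^{(p)},$$

where the $x^{(i)}$ lie in the support of $\nu$ and may repeat. There are at most $T d^{O(p)}$ of them in all. For each, solve the linear program that minimizes $\mathbf E|u(x)|$ subject to $\langle u,g\rangle=1$. Accept a solution if $\mathbf E|u(x)|\le2\gamma\|u\|$. Its normalization satisfies (5), because $\min\{1,pu^2\}\le\sqrt p\,|u|$. If no solution is accepted, report (b).

To see that this report is correct, suppose that a unit form $v$ has $\mathbf E|v(x)|<\gamma$. Then $a=\mathbf E_\nu|v(x)|<\gamma$ for one of the vertices $\nu$. We use Maurey's sampling argument [Pis81]. Since

$$v=\mathbf E_\nu\big[v(x)\,\Sigma^{-1}x\big],$$

the vector $v$ is a convex combination of vectors $\pm a\Sigma^{-1}x$ with $x$ in the support of $\nu$. By (1), each has length at most $2p\gamma/\lambda=\sqrt p/2$. The average of $p$ independent draws from this combination has expected squared distance at most $1/4$ from $v$.

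So some enumerated $g$ has a positive multiple within $1/2$ of $v$, and $\langle v,g\rangle\ge\|g\|/2$. The feasible point $v/\langle v,g\rangle$ shows that its linear program has value at most $2\gamma/\|g\|$. Every feasible point has norm at least $1/\|g\|$. The solution is therefore accepted.

It remains to shorten the coefficients. Scale the form found to have norm between $0.6$ and $0.9$, which preserves (5). Write it in standard coordinates as the Euclidean inner product with a vector in $V$. Each earlier stretch at most doubled $Q$ on $V$, so this vector has Euclidean length at most $2^{J/2}$. Round its coordinates to multiples of $d^{-5}$. They now have $O(J)$ bits.

Since $Q(x)\ge|x|^2/d^2$, the rounding changes $\|u\|$ by at most $d^{-3}$. It changes $u(x)$ by at most $d^{-4}$ on $\{0,1\}^d$. So the left side of (5) grows by at most $2\sqrt p\,d^{-4}\le\lambda/2$, and the rounded form satisfies (a). □
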